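# On the Price of Generalizing by In-sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures what is lost by choosing a hypothesis function using only the number of training examples it reproduces, together with preferences fixed in advance. Such *in-sample generalizers* include Occam's razor, regularized minimization of the error count, and Gibbs sampling at any temperature. The setting has two outputs, no observational noise, uniformly sampled inputs, and off-training set error. Every function is allowed as a hypothesis, and the preferences may be tailored to the true prior. Suppose the Bayes-optimal generalizer has edge $q$ with $m$ examples, where edge means one minus twice the expected error. It is classical that an in-sample generalizer can attain edge $q^2$. This paper exhibits priors for which none attains more than $(\pi/2+o(1))q^2$, as $m\to\infty$ and then $q\to0$. The bound survives cross-validation among $2^{m/100}$ such generalizers. The paper also proves that the extra data needed to retain a fixed fraction of the edge has a sharp threshold at a factor of two. With $cm$ examples and $c>2$, a fraction $1-2/c-o(1)$ can be retained for every prior. For every $c<2$ there are priors, with small edge not vanishing as $m$ grows, for which only an arbitrarily small fraction can be retained.

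## 1. Introduction

### 1.1 Context

Wolpert [1] showed that if all target functions are equally likely, agreement with the training set says nothing about error off the training set. He then asked when such agreement is useful. His scheme [1, section 3.2] takes a "substrate" distribution over hypothesis functions, which in practice is often independent of the training set, and conditions it on the number of examples reproduced. His section 3.4 adds a regularizer. The outcome depends on how well the substrate corresponds to the distribution of targets, which he calls the universe.

This leaves open how much the best correspondence can deliver. In the uniform universe every generalizer fails, so that example does not single out in-sample testing. Here I construct universes in which another generalizer succeeds, while in-sample testing falls far behind it for every data-independent substrate and regularizer.

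The closest positive result is that a hypothesis drawn from the true posterior has error at most $2\varepsilon(1-\varepsilon)$, where $\varepsilon$ is the Bayes error. The inequality goes back to Cover and Hart [2]; see also [3]. Asilis et al. [4] use posterior sampling to argue that, when the input distribution is known, a randomized form of regularization is minimax optimal up to a constant factor in the error.

The negative results known to me are narrower in at least one respect:

- Some analyze a particular substrate, either the true prior [5] or one constructed to be bad [6, 7].
- Some confine the learner, or its regularizer, to a given class of hypotheses [8–10].
- Some require one learner to serve all input distributions, as in the failure of empirical risk minimization for partial concepts [11].
- Some treat only convex regularizers [12].

These do not exclude the possibility that, for a known prior and a known input distribution, a suitable regularizer on the set of *all* functions is nearly Bayes-optimal. The results below exclude it.

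### 1.2 The issues addressed here

1. How much can a hypothesis chosen by in-sample testing know about where the training inputs were?
2. With the same training set, how far behind the Bayes-optimal generalizer can the best in-sample generalizer be?
3. Can the gap be closed by choosing among in-sample generalizers, for instance by cross-validation?
4. How many more examples are needed to retain a fixed fraction of the Bayes-optimal advantage over chance?

### 1.3 Synopsis

Section 2 defines in-sample generalizers. Section 3 addresses issue (1), and contains the combinatorics behind both lower bounds. Roughly, when outputs are random, the selected hypothesis can locate at most half of the training inputs. Section 4 addresses issues (2) and (3). Section 5 addresses issue (4). One routine probabilistic construction is deferred to appendix A.

## 2. Preliminaries

### 2.1 Universes and edges

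The input space $X$ has $n$ elements, and the output space is $Y=\{-1,1\}$. A *universe* is such an $X$ together with a distribution $P(f)$ over targets $f:X\to Y$. The training set $\theta$ consists of $m<n$ distinct inputs, drawn uniformly and independently of $f$, with their outputs under $f$. Its set of inputs is $\theta_X$.

A generalizer produces a hypothesis $h:X\to Y$ from $\theta$, possibly at random. The question $x$ is uniform on $X\setminus\theta_X$. The generalizer's *edge* is $\mathbb E[f(x)h(x)]$. This equals $1-2\,\mathbb E[\mathrm{Er}]$, where $\mathrm{Er}$ is the off-training set error of [1].

Put $b=\mathbb E[f(x)\mid\theta,x]$. The Bayes-optimal generalizer guesses the sign of $b$, and its edge is $q_m=\mathbb E|b|$. The *Gibbs generalizer* draws $h$ from $P(f\mid\theta)$. Its edge is

$$\mathbb E\,b^2\ \ge\ q_m^2. \tag{2.1}$$

This is the Cover–Hart inequality written in terms of edges.

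I write $P_0$ and $\mathbb E_0$ for probability and expectation when the outputs in $\theta$ are independent fair coins. I write $\langle g,h\rangle$ for the average of $gh$ over $X$. For $\pm1$-valued functions, it differs from the average over $X\setminus\theta_X$ by at most $2m/n$.

Hoeffding's inequality [13] is used in the following form. The average of $N$ independent variables, each confined to an interval of length $w$, exceeds its mean by $\epsilon$ or more with probability at most $\exp(-2N\epsilon^2/w^2)$.

### 2.2 In-sample generalizers

A *ranking* is a linear order on all pairs $u=(h,s)$, where $h:X\to Y$ and $s\in\{0,\dots,m\}$. The pair $(h,s)$ *matches* $\theta$ if $h$ reproduces exactly $s$ of its examples. The ranking *selects* the first matching pair, written $u(\theta)$, and outputs its hypothesis.

An *in-sample generalizer* draws a ranking at random, independently of the target and the data, and applies it. The distribution of the ranking may depend on the universe and on $m$ in any way.

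**Example.** Minimizing any cost $C(h,s)$, with a fixed rule for ties, is in-sample. This covers regularized minimization of the error count. It also covers guessing the shortest consistent hypothesis, and guessing the posterior mode under any assumed prior, as in [1, Theorem 2].

**Example.** Drawing $h$ with probability proportional to any weight $w(h,s)\ge0$ is in-sample. Take independent standard exponential variables $\xi_h$, and order the pairs by $\xi_h/w(h,s)$, with those of weight zero last. This covers Gibbs sampling from any prior at any temperature. It also covers the generalizers $P(h\mid\theta,s)$ of [1] whose substrate is independent of $\theta$. Nothing requires a better fit to be preferred.

A generalizer *chooses among $L$ in-sample generalizers* if it draws $L$ rankings, independently of the target and the data, and outputs one of the $L$ selected hypotheses. The choice may depend arbitrarily on $\theta$, the rankings, and further coin tosses. Cross-validation is one such rule.

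The edge is an average over the rankings and the coins. In proving upper bounds on it, I may therefore take these to be fixed.

Rankings are preserved when part of the training set is frozen.

**Lemma 1.** *Fix a ranking, a set $X'\subseteq X$, and $m-j$ examples with inputs outside $X'$. Let the other $j$ examples have inputs in $X'$. There is a ranking for $j$ examples on $X'$ whose selected pair determines $u(\theta)$, and whose output is the restriction to $X'$ of the original output.*

**Proof.** Map $(h,s)$ to $(h|_{X'},\,s-s_0(h))$, where $s_0(h)$ is the number of frozen examples that $h$ reproduces. Discard images whose second entry is outside $\{0,\dots,j\}$, and order the rest by first occurrence. A pair matches $\theta$ exactly when its image matches the $j$ free examples. So $u(\theta)$ is the first preimage of the first matching image. ∎

## 3. What in-sample testing can find out about the training inputs

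Throughout this section, fix a ranking, and attach to every pair $u$ an arbitrary set $T_u\subseteq X$ with $|T_u|\le\sigma n$. Think of $T_u$ as a guess about where the training inputs lie, made by someone who sees only the selected pair.

**Example.** Select the consistent hypothesis with the fewest outputs equal to $1$. It displays exactly those training inputs whose output is $1$. Under $P_0$ their number is binomial with parameters $m$ and $1/2$.

It will turn out that, for very small $\sigma$, no ranking does substantially better than this one.

### 3.1 A counting lemma

The following lemma uses a ghost sample, as in [14]. For consistent hypotheses, related counts appear in the sampling lemma of Gärtner and Welzl [15] and in the Sauer-type bound for teaching of Samei et al. [16].

Let $\mathcal U$ be a set of pairs, and let $0\le d\le t$. For a set $v$ of $m+t$ examples with distinct inputs, call $u=(h,s)\in\mathcal U$ *witnessed* if some $t$-element subset $D\subset v$ has two properties: $u=u(v\setminus D)$, and $h$ makes exactly $d$ errors on $D$.

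**Lemma 2.** *Suppose $m+t\le n$ and $\sigma+t/n<1$. If at most $\nu$ pairs are witnessed in each $v$, then*

$$P_0\big(u(\theta)\in\mathcal U,\ \theta_X\subseteq T_{u(\theta)}\big)\ \le\ \frac{2^t\,\nu}{(1-\sigma-t/n)^t\binom td\binom{m+t}{t}}. \tag{3.1}$$

**Proof.** Draw $v$ with uniform inputs and fair outputs. Let $D$ be a uniform $t$-element subset of $v$, and put $\theta=v\setminus D$ and $u=u(\theta)$. Then $\theta$ has law $P_0$.

Consider the event that the condition in (3.1) holds, all inputs of $D$ avoid $T_u$, and the selected hypothesis makes exactly $d$ errors on $D$. Given $\theta$, the inputs of $D$ are uniform outside $\theta_X$ and its outputs are fair. The event therefore has probability at least the left side of (3.1) times $(1-\sigma-t/n)^t\binom td2^{-t}$.

Now fix $v$. On the event, $u$ is witnessed, and it determines $D$ as the set of examples with inputs outside $T_u$. So at most $\nu$ of the $\binom{m+t}{t}$ choices of $D$ give the event. ∎

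### 3.2 Locating all of the inputs

**Theorem 1.** *Let $\pi=P_0(\theta_X\subseteq T_{u(\theta)})$.*

*(a) If $\sigma\le1/2$ and $m\ge72$, then $\pi\le m\,2^{-m/72}$.*

*(b) For every $\sigma$ and every $m\ge1$, $\ \pi\le 8m\,2^{-m}+4m^2\sigma^{1/4}$.*

**Proof.** Assume $\sigma n\ge m$, since otherwise $\pi=0$.

*(a)* The argument uses the inclusion matrices of Frankl and Wilson [17]. By Bertrand's postulate there is a prime $p$ with $m/72<p\le m/36$. Put $d=p-1$ and $t=2d$, and let $\mathcal U$ contain all pairs.

Fix $v$. List the witnessed pairs in the order of the ranking as $u_1,\dots,u_\nu$, with witnesses $D_1,\dots,D_\nu$. Let $Z_i\subseteq v$ be the set of examples on which the hypothesis of $u_i$ errs. Then $|Z_i\cap D_i|=d$.

For $i<j$ we must have $|Z_i\cap D_j|\ne d$. Otherwise the hypothesis of $u_i$ would make equally many errors on $v\setminus D_j$ and on $v\setminus D_i$. Then $u_i$ would match $v\setminus D_j$, and $u_j$ would not be selected there.

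Consider the $\nu\times\nu$ matrix with entries $\binom{|Z_i\cap D_j|}{d}$, modulo $p$. For $0\le z\le2p-2$, the number $\binom z{p-1}$ is divisible by $p$ unless $z=p-1$, when it equals $1$. The matrix is therefore triangular with unit diagonal, and has rank $\nu$.

Its $(i,j)$ entry counts the $d$-element subsets of $v$ contained in both $Z_i$ and $D_j$. So it is a product of two matrices with inner dimension $\binom{m+2d}{d}$, and $\nu\le\binom{m+2d}{d}$.

Since $n\ge2m$, we have $1-\sigma-t/n\ge1/3$. Also $\binom{2d}{d}\ge4^d/(2d+1)$, and

$$\binom{m+2d}{d}\Big/\binom{m+2d}{2d}=\prod_{j=d+1}^{2d}\frac{j}{m+2d-j+1}\le\Big(\frac{2d}{m}\Big)^d.$$

Lemma 2 now gives

$$\pi\le(2d+1)(18d/m)^d\le(2d+1)2^{-d}\le m\,2^{-m/72}.$$

*(b)* Assume also that $4m^2\sigma^{1/4}<1$, since otherwise there is nothing to prove. Then $n\ge2m$, and $(1-\sigma-m/n)^m\ge1-2m\sigma\ge1/2$. Split the event according to the selected value of $s$.

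*The cases $s=m$ and $s=0$.* Let $\mathcal U$ consist of the pairs $(h,m)$, and take $t=m$ and $d=0$. A witnessed pair must be the first pair in $\mathcal U$ whose hypothesis reproduces all of $v$. Thus $\nu\le1$. Since $\binom{2m}m\ge4^m/(2m)$, Lemma 2 bounds this case by $4m\,2^{-m}$. The pairs $(h,0)$ are handled in the same way, with $d=t=m$.

*The case $0<s<m$.* The selected hypothesis is right on one example and wrong on another. There are fewer than $m^2$ choices for the positions of these two examples. Fix the positions, and condition on the other $m-2$ examples. Let $X'$ be the set of remaining inputs, so that $|X'|\ge n/2$, and put $\Omega=X'\times Y$.

Let $\Gamma\subseteq\Omega^2$ consist of those $(z,w)$ with distinct inputs for which, on the completed training set, the selected pair $u=(h,s)$ has the following properties: $h$ is right on $z$, $h$ is wrong on $w$, and both inputs lie in $T_u$. Put $\delta=|\Gamma|/|\Omega|^2$. The conditional probability to be bounded is $\delta|X'|/(|X'|-1)\le2\delta$.

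Now count four-cycles, as in [18]. Draw $z_1,z_2,w_1,w_2$ independently and uniformly from $\Omega$. By two applications of the Cauchy–Schwarz inequality, all four corners $(z_i,w_j)$ lie in $\Gamma$ with probability at least $\delta^4$.

Suppose that they do. Take a corner whose selected pair $u=(h,s)$ comes earliest in the ranking, say $(z_1,w_1)$.

- If $h$ is right on $z_2$, then $u$ matches the corner $(z_2,w_1)$.
- If $h$ is wrong on $w_2$, then $u$ matches $(z_1,w_2)$.
- Otherwise $h$ is wrong on $z_2$ and right on $w_2$, and $u$ matches $(z_2,w_2)$.

So $u$ matches a second corner, and being earliest it is selected there too. That corner lies in $\Gamma$, so $T_u$ contains the input of $z_2$ or of $w_2$.

For a specified corner, the other two examples are independent of it. The probability that its set $T_u$ contains one of their inputs is at most $2\sigma n/|X'|\le4\sigma$. Summing over the four corners gives $\delta^4\le16\sigma$. Hence $2\delta\le4\sigma^{1/4}$, and this case contributes at most $4m^2\sigma^{1/4}$. ∎

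### 3.3 Locating some of the inputs

**Corollary 1.** *If $n\ge2m$ and $0\le\rho\le1$, then*

$$\mathbb E_0(1+\rho)^{|\theta_X\cap T_{u(\theta)}|}\ \le\ 8(m+1)(1+\rho/2)^m+5m^22^m\sigma^{1/4}. \tag{3.2}$$

**Proof.** Let $x_1,\dots,x_m$ be the training inputs. The left side equals

$$\sum_{I\subseteq\{1,\dots,m\}}\rho^{|I|}\,P_0\big(x_i\in T_{u(\theta)}\text{ for all }i\in I\big).$$

For nonempty $I$, condition on the examples outside $I$. Lemma 1 gives a ranking for $|I|$ examples on the remaining inputs, where the attached sets have density at most $2\sigma$. By Theorem 1(b), the probability is at most $8(m+1)2^{-|I|}+5m^2\sigma^{1/4}$. This bound also holds for empty $I$. Summing over $I$ gives (3.2). ∎

In the example at the start of this section, the expectation is exactly $(1+\rho/2)^m$.

## 4. The price in accuracy

Fix a positive integer $K$. For each $m$, put $N=K2^m$ and $X=\{-1,1\}^N$. Let the target be $f(x)=x_i$, where the coordinate $i$ is uniform on $\{1,\dots,N\}$.

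About $K$ coordinates agree with a typical training set, and the Bayes-optimal generalizer takes a vote among them. But any two such coordinates reveal a half of $X$ that contains every training input, namely the set on which the two are equal. By Theorem 1(a), a hypothesis selected by a ranking is very unlikely to be correlated with both.

Let $W_K$ be the sum of a Poisson($K$) number of independent fair signs, and put $Q(K)=\mathbb E|W_K|/K$.

**Theorem 2.** *Fix $K$ and let $m\to\infty$ in these universes.*

*(a) The Bayes-optimal edge $q_m$ tends to $Q(K)$.*

*(b) The largest edge of a generalizer that chooses among at most $2^{m/100}$ in-sample generalizers tends to $(1-e^{-K})/K$. The Gibbs generalizer alone attains this limit.*

*Moreover, $(1-e^{-K})/K=(\pi/2+o(1))\,Q(K)^2$ as $K\to\infty$.*

**Proof.** Let $V=V(\theta)$ be the set of coordinates that reproduce $\theta$, and put $\hat h(i)=\langle h,x_i\rangle$. The joint probability of $i$ and $\theta$ is $P_0(\theta)\,\mathbf 1[i\in V]/K$. So every generalizer has edge

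$$\frac1K\,\mathbb E_0\sum_{i\in V}\hat h(i)+O(m/n). \tag{4.1}$$

Under $P_0$, the mean of $|V|$ is $K$. If inputs were drawn with replacement, $|V|$ would be binomial with parameters $N$ and $2^{-m}$. Drawing without replacement changes its law by at most $m^2/n$ in total variation. Hence $|V|$ converges in law to Poisson($K$).

The sum in (4.1) is maximized by $h=\operatorname{sign}\sum_{i\in V}x_i$. Its value is then the mean absolute value of a sum of $|V|$ fair signs. This is at most $\sqrt{|V|}$, so it is uniformly integrable, and (a) follows.

For the Gibbs generalizer the sum equals $\mathbf 1[V\ne\emptyset]$. Its edge therefore tends to $(1-e^{-K})/K$.

Now consider any choice among $L\le2^{m/100}$ rankings. Put $I(h)=\{i:\hat h(i)>1/m\}$. Bessel's inequality gives $|I(h)|\le m^2$. With $k=|I(h)\cap V|$,

$$\sum_{i\in V}\hat h(i)\ \le\ \frac{|V|}m+k\ \le\ \frac{|V|}m+\mathbf 1[V\ne\emptyset]+\binom k2. \tag{4.2}$$

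For each $h$, number the two-element subsets of $I(h)$. There are at most $m^4$ of them. Fix one of the $L$ rankings and a number $r\le m^4$. If the $r$th subset for $h$ is $\{i,i'\}$, put $T_{(h,s)}=\{x:x_i=x_{i'}\}$. If there is no $r$th subset, let $T_{(h,s)}$ be empty.

These sets have density at most $1/2$, and $\{i,i'\}\subseteq V$ implies $\theta_X\subseteq T_{(h,s)}$. Apply Theorem 1(a), and sum over the rankings and over $r$:

$$\mathbb E_0\binom k2\le L\,m^5\,2^{-m/72}\to0.$$

Together with (4.1) and (4.2), this proves (b).

Finally, $W_K$ is a sum of $K$ independent copies of $W_1$, which has mean $0$ and variance $1$. By the central limit theorem and uniform integrability, $Q(K)\sim\sqrt{2/(\pi K)}$. This gives the last assertion. ∎

So the exponent in (2.1) cannot be improved by any data-independent substrate, regularizer, or temperature. For $K=4$, the limiting errors are about $30.7\%$ for the Bayes-optimal generalizer and $37.7\%$ for the best in-sample one. For $K=100$, the limiting edges are about $0.08$ and $0.01$.

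The theorem also separates the two kinds of meta-generalization discussed in [1, section 5]: choosing among generalizers, and combining them. Take the majority vote of $L$ independent Gibbs hypotheses, a rule studied in [19]. By Hoeffding's inequality it differs from the sign of $b$ with probability at most $e^{-Lb^2/2}$. Since $2|b|e^{-Lb^2/2}\le2/\sqrt L$, its edge is at least $q_m-2/\sqrt L$.

For large $K$, then, combining $100K$ in-sample generalizers gives an edge of order $K^{-1/2}$. Choosing among $2^{m/100}$ of them gives at most $1/K+o(1)$.

## 5. The price in examples

In the universes of section 4, a few more examples would identify the target. One might therefore hope that a slightly larger training set always repairs in-sample testing. This section shows that in the worst case the training set must be doubled.

### 5.1 More than twice as many examples suffice

The idea is to give up on part of the input space, and to use that part to record examples.

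**Theorem 3.** *Let $m\le m'<n$ and $0\le\beta\le1$. In every universe there is an ordering of the hypotheses such that guessing the first one consistent with $m'$ examples has edge at least*

$$(1-\beta)\;P\big(\mathrm{Bin}(m',\beta/2)\ge m\big)\;q_m. \tag{5.1}$$

*In particular, for fixed $c>2$ and $m'=\lceil cm\rceil<n$, an in-sample generalizer attains edge $(1-2/c-o(1))\,q_m$ as $m\to\infty$, uniformly over universes.*

**Proof.** Draw a uniformly random function $g:X\to Y$. Draw a set $R\subseteq X$ by including each input independently with probability $\beta$.

For each $A\subseteq R$ define a function $h_A$ as follows. If $|A|<m$, put $h_A=g$. Otherwise choose $m$ elements of $A$ at random, give them the outputs $-g$, and let $h_A$ be a Bayes-optimal hypothesis for that training set (any hypothesis, if that training set has probability zero). All of these choices are made in advance.

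For each hypothesis $h$, put

$$A(h)=\{x\in R:h(x)\ne g(x)\},\qquad B(h)=\{x\notin R:h(x)\ne h_{A(h)}(x)\}.$$

Order the hypotheses by $|A(h)|$, then by $|B(h)|$, and then arbitrarily.

Let $A$ be the set of training inputs in $R$ at which $g$ errs. Every consistent $h$ has $A(h)\supseteq A$, and equality is possible. So the first consistent $h$ has $A(h)=A$ and $B(h)\subseteq\theta_X$. Off the training set, it equals $g$ inside $R$ and $h_A$ outside $R$.

Condition on the target, the training inputs, and the question $x$. Each training input lies in $A$ independently with probability $\beta/2$. These events are also independent of $g(x)$ and of whether $x\in R$.

If $x\in R$ or $|A|<m$, the guess is the fair coin $g(x)$, which contributes nothing to the edge. Otherwise it is the Bayes-optimal guess from a uniformly random $m$ of the $m'$ examples, and that guess has edge $q_m$. So the average edge of the random ordering equals (5.1), and some ordering does at least as well.

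For the last assertion, let $\beta$ decrease to $2/c$ sufficiently slowly. ∎

### 5.2 Fewer than twice as many do not

**Theorem 4.** *For every $c\in[1,2)$ there is an $\alpha>0$, and there are arbitrarily small $q>0$, with the following property. For all sufficiently large $m$ there is a universe with $n>cm$ in which*

*(a) $q_m\ge q$;*

*(b) with any number $m'\le cm$ of examples, every generalizer that chooses among $L$ in-sample generalizers has edge at most $\sqrt L\,q^{1+\alpha}$.*

**Proof.** Choose $\lambda>1$ with $c\lambda<2$. Then choose $\rho\in(0,1)$ so small that

$$\kappa=\tfrac12\ln(1+\rho)-\tfrac14c\lambda\rho>0.$$

For a large integer $\ell$, put

$$M=40\ell,\qquad N=32^M,\qquad n_0=N^3,\qquad q=\frac18\sqrt{\frac{\rho(1+\rho)^\ell}{N}}.$$

Note that $q\to0$ as $\ell\to\infty$. The universe will consist of many independent blocks, each receiving about $\lambda\ell$ out of $m$ examples.

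*One block.* Take functions $g_1,\dots,g_N:X_0\to Y$, where $|X_0|=n_0$. To draw a target on $X_0$, choose $i$ uniformly. Then draw the values $f(x)$ independently, with means $\sqrt\rho\,g_i(x)$. This randomness belongs to the target, and the examples report $f$ exactly.

The joint probability of $i$ and a training set $\theta$ is $P_0(\theta)\Lambda_i(\theta)/N$, where

$$\Lambda_i(\theta)=\prod_{(x,y)\in\theta}\big(1+\sqrt\rho\,y\,g_i(x)\big).$$

Appendix A shows that for large $\ell$ the $g_i$ can be chosen with three properties.

- (G1) $|\langle g_i,g_{i'}\rangle|\le1/N$ whenever $i\ne i'$.
- (G2) $\frac1N\sum_i\Lambda_i(\theta)\Lambda_i(\theta')\le2(1+\rho)^{|\theta_X\cap\theta'_X|}$ for all training sets $\theta,\theta'$ of equal size at most $M$.
- (G3) The Bayes-optimal edge on the block with $\ell$ examples is at least $2q$.

*In-sample generalizers on one block.* Consider a fixed rule choosing among $L$ fixed rankings, with $j\le M$ examples. Let $U$ record which ranking is chosen and which pair it selects. Then $U$ determines the output $h$. Under $P_0$, let $\theta'$ be a copy of $\theta$ that is conditionally independent of $\theta$ given $U$.

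By (G1), the Gram matrix of the $g_i$ has norm at most $2$. Hence $\sum_i\langle h,g_i\rangle^2\le2$. Up to an error of $2M/n_0$, the edge is

$$\frac{\sqrt\rho}N\,\mathbb E_0\sum_i\langle h,g_i\rangle\,\mathbb E_0[\Lambda_i(\theta)\mid U].$$

By the Cauchy–Schwarz inequality and (G2), this is at most

$$\frac{\sqrt{2\rho}}N\Big(\mathbb E_0\sum_i\Lambda_i(\theta)\Lambda_i(\theta')\Big)^{1/2}\le2\sqrt{\frac\rho N}\Big(\mathbb E_0(1+\rho)^{|\theta_X\cap\theta'_X|}\Big)^{1/2}. \tag{5.2}$$

To bound the last expectation, put

$$T_U=\{x:P_0(x\in\theta_X\mid U)\ge n_0^{-1/2}\},$$

and let this set be empty for values of $U$ that never occur. The conditional probabilities $P_0(x\in\theta_X\mid U)$ sum to $j$. So $T_U$ has density at most $\sigma=Mn_0^{-1/2}$. Also, given $U$, the probability that $\theta_X$ and $\theta'_X$ share an input outside $T_U$ is at most

$$\sum_{x\notin T_U}P_0(x\in\theta_X\mid U)^2\le\sigma.$$

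For each of the $L$ rankings, this construction attaches a set to every pair. The variable $(1+\rho)^{|\theta_X\cap T_U|}$ is at most the sum of the $L$ corresponding variables. Applying Corollary 1 to each of them gives

$$\mathbb E_0(1+\rho)^{|\theta_X\cap\theta'_X|}\le L\Big(8(M+1)(1+\rho/2)^j+5M^22^M\sigma^{1/4}\Big)+2^M\sigma.$$

Since $\sigma=M2^{-15M/2}$, the right side is at most $9ML(1+\rho/2)^j$ for large $\ell$. By (5.2), the edge on the block is at most

$$6\sqrt{\frac{\rho ML}N}\,(1+\rho/2)^{j/2}+\frac{2M}{n_0}. \tag{5.3}$$

*Many blocks.* Let $X$ consist of $B=\lceil m/(\lambda\ell)\rceil$ disjoint copies of $X_0$, with independent targets on the copies. Then $n=Bn_0>cm$.

With $m'\le cm$ examples, let $J$ be the number that fall in the block of the question. This variable is hypergeometric. Any $k$ specified examples all fall in that block with probability at most $B^{-k}$, so

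$$\mathbb E\binom Jk\le\frac{(m'/B)^k}{k!}\le\frac{(c\lambda\ell)^k}{k!}.$$

It follows that

$$\mathbb E(1+\rho/2)^J\le e^{c\lambda\rho\ell/2},\qquad P(J>M)\le\Big(\frac{2e\ell}M\Big)^M\le7^{-M}. \tag{5.4}$$

*Proof of (a).* Take $m'=m$. The mean of $J$ tends to $\lambda\ell(1-1/n_0)$ as $m\to\infty$, and its variance is at most its mean. By Chebyshev's inequality, $P(J\ge\ell)\ge1/2$ when $\ell$ is large and $m$ is large in terms of $\ell$.

In each block having at least $\ell$ examples, make the Bayes-optimal guess from the first $\ell$ of them. In the other blocks, guess at random. By (G3), this generalizer has edge at least $q$.

*Proof of (b).* Condition on the block of the question, on the positions in $\theta$ of that block's examples, and on all of the examples outside it. Within the block, the target, the examples, and the question then have the one-block law with $J$ examples.

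By Lemma 1, the generalizer acts on the block as a choice among $L$ rankings. So (5.3) applies when $J\le M$. When $J>M$, the conditional edge is at most $1$. By (5.4) and Jensen's inequality, the overall edge is at most

$$6\sqrt{\frac{\rho ML}N}\,e^{c\lambda\rho\ell/4}+\frac{2M}{n_0}+7^{-M}=48\sqrt{ML}\;e^{-\kappa\ell}\,q+\frac{2M}{n_0}+7^{-M}.$$

Since $\sqrt{32}<6$, we have $q\ge6^{-M}$ for large $\ell$. The last expression is therefore at most $\sqrt L\,q\,e^{-\kappa'\ell}$ for large $\ell$, where $\kappa'>0$ depends only on $c$. Put $\alpha=\kappa'/(40\ln6)$. Then $e^{-\kappa'\ell}=6^{-M\alpha}\le q^\alpha$, which proves (b). ∎

## 6. Conclusion

This paper has examined how well one can generalize by counting agreements with the training set, when the universe is known and every function is available as a hypothesis. For two outputs, uniform sampling, and no observational noise, the conclusions are these.

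1. When the outputs are random and the input space is large enough, the pair selected by a ranking can locate essentially no more than half of the training inputs.
2. In-sample testing can always attain the square of the Bayes-optimal edge. For small edges, this guarantee cannot be improved by more than a factor $\pi/2+o(1)$.
3. The universes that show this also defeat every rule for choosing among $2^{m/100}$ in-sample generalizers. A vote among a bounded number of them comes close to the optimum.
4. The worst-case threshold for retaining a fixed fraction of the edge is twice the number of examples.

The lower bounds need the preferences to be independent of the training set, and they need the fit to enter only through the count $s$. They do not apply to substrates built from the training inputs. Nor do they apply to losses that depend on margins, which can reach the Bayes limit for perceptrons [20]. The ratios proved here become unbounded only for small edges, as (2.1) shows they must.

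Questions left open include:

1. The best constant, between $1$ and $\pi/2$, in conclusion 2.
2. The behavior at $c=2$, and the best fraction of the edge that can be guaranteed for $c>2$.
3. The worst ratio of the best in-sample error to the Bayes error when both are small.

## Appendix A. The existence of the block used in section 5.2

Choose all of the values $g_i(x)$ independently and uniformly.

By Hoeffding's inequality, (G1) fails with probability at most $2N^2e^{-n_0/(2N^2)}=2N^2e^{-N/2}$.

For fixed $\theta$ and $\theta'$, the $N$ products $\Lambda_i(\theta)\Lambda_i(\theta')$ are independent and lie in $[0,4^M]$. Their common mean is the product of $1+\rho yy'$ over the shared inputs, where $y$ and $y'$ are the two outputs at such an input. This mean is at most $(1+\rho)^{|\theta_X\cap\theta'_X|}$.

The average of the products exceeds their mean by $1$ with probability at most $\exp(-2N/16^M)=\exp(-2^{M+1})$. There are at most $(M+1)(2n_0)^{2M}=e^{O(M^2)}$ pairs $\theta,\theta'$. Since $q\ge6^{-M}$ for large $\ell$, the probability that (G1) or (G2) fails is then less than $2q$.

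The Bayes-optimal edge with $\ell$ examples is $(\sqrt\rho/N)\,\mathbb E_0|W|$, where

$$W=\sum_i\Lambda_i(\theta)\,g_i(x)$$

and the expectation includes the question $x\notin\theta_X$.

Fix $\theta$ and $x$, and average over the $g_i$. The terms of $W$ are independent and symmetric. Each has variance $v=(1+\rho)^\ell\ge1$ and fourth moment at most $16^\ell\le N$. Thus $\mathbb EW^2=Nv$ and $\mathbb EW^4\le4N^2v^2$. By Hölder's inequality,

$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\tfrac12\sqrt{Nv}.$$

The Bayes-optimal edge therefore has mean at least $\frac12\sqrt{\rho v/N}=4q$. It never exceeds $1$, so the choices that violate (G1) or (G2) contribute less than $2q$ to this mean. Hence some choice satisfies (G1), (G2), and (G3). ∎
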